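# On the Growth of the Greedy Performance Ratio with the Number of Candidate Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number $N$ of candidates affects the greedy selection of $q$ sensors for the steady state *a priori* Kalman filter. Each candidate is an independent, uniformly random unit combination of $m$ plant outputs, with independent noise of unit variance. The number $m\ge3$ is fixed, and constants may depend on it.

For $N\ge q\ge C\log N$, we prove that with high probability the worst performance ratio over all stable plants is $\Theta(1+N/q^2)$. The lower bound holds for every $q\ge m$. It comes from an explicit, strongly nonnormal plant with $m+1$ states, fixed before the sensors are drawn. For large $q$, greedy selection on this plant loses the same factor against a blind choice of sensors. For fixed $q\ge m$ and $N\to\infty$, the worst ratio over all stable plants has order $N^{(q-1)/(q-m+1)}$ in probability.

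## I. INTRODUCTION

Kalman filtering sensor selection asks for $q$ sensors, out of a set $Q$, that minimize the steady state estimation error. Zhang, Ayoub and Sundaram [2] proved that the problem is NP-hard and bounded the performance ratio of every algorithm on stable systems.

Liu [1] proposed a refinement of that bound for the greedy algorithm, and read from it that greedy selection does better when $|Q|$ is smaller [1, Remark 1]. The simulations in [1] show the same trend. An upper bound cannot establish such a deterioration, however. This leaves open whether it really occurs on random sensors, and how far a bound in terms of $|Q|$ can be improved.

Ye, Woodford, Roy and Sundaram [3] ruled out constant factor approximation unless P = NP, and gave an example on which the greedy ratio is arbitrarily large. That example uses three specially aligned sensors, so it does not address random candidates.

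Chamon, Pappas and Ribeiro [4] and Hashemi et al. [5] obtained guarantees from approximate submodularity, including results for random sensors in [5]. Mussmann [6] determined the greedy ratio in static regression, up to a constant, in terms of the largest leverage score. All these guarantees depend on the system or the prior. The average case behavior of greedy selection has also been studied for maximum coverage [7].

This paper makes two contributions, both for random sensors of equal gain that mix a fixed number of outputs. The first is a guarantee $O(1+|Q|/q^2)$, valid when $q\ge C\log|Q|$, that holds for all stable plants at once. It does not involve the state dimension, the stability margin or the signal-to-noise ratio. The second is a plant showing that this order cannot be improved when there are at least three outputs. The same plant gives the exact growth exponent for a fixed budget.

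Section II formulates the problem and Section III recalls existing methods. Section IV proves the results, Section V relates them to the simulations of [1], and Section VI concludes.

## II. PROBLEM FORMULATION

A *plant* is a triple $(A,W,H)$, where $A\in\mathbb R^{n\times n}$ has spectral radius less than one, $W\succ0$, and $H\in\mathbb R^{m\times n}$. The state and the measurements satisfy

$$x_{t+1}=Ax_t+w_t,\qquad y^i_t=u_i^THx_t+v^i_t,\qquad i\in Q=\{1,\dots,N\}.$$

The noises are independent, white and Gaussian, with covariances $W$ and $1$. The vectors $u_i$ are drawn independently from the uniform distribution $\sigma$ on the unit sphere of $\mathbb R^m$. When $m=1$ the sensors are collinear and greedy selection is optimal, as in [1, Lemma 2].

For $R\succeq0$, the *a priori* covariance solves

$$\Sigma=W+A(\Sigma^{-1}+H^TRH)^{-1}A^T,$$

and the cost is $J(R)=\operatorname{trace}\Sigma$. For $S\subseteq Q$ we put $R_S=\sum_{i\in S}u_iu_i^T$ and $J(S)=J(R_S)$.

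The greedy algorithm starts from $S_0=\emptyset$. It forms $S_{k+1}$ by adding to $S_k$ an unselected sensor that minimizes $J$. All our results hold for any way of breaking ties. Define

$$r_{greedy}=\frac{J(S_q)}{\min_{|S|=q}J(S)},\qquad \rho(Q,q)=\sup_{n,\,A,\,W,\,H}r_{greedy}.$$

Eigenvalues are listed in increasing order, $\lambda_1\le\lambda_2\le\cdots$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and may change from line to line.

## III. EXISTING BOUNDS ON GREEDY PERFORMANCE

### A. Bounds from the system matrices

If $\|PAP^{-1}\|<1$, every selection has ratio at most $\|P\|^2\|P^{-1}\|^2/(1-\|PAP^{-1}\|^2)$ [2]. The bound in [1] subtracts a term for the decrease in cost at each greedy step. These bounds do not stay finite over all stable plants, and we do not use them.

### B. The reciprocal cost

For static regression, Mussmann [6] applies the analysis of Das and Kempe [8] to the reciprocal of the cost. We follow this idea, and part (b) below is a dynamic form of his estimate. Put $F=1/J$ and $\Delta_R(X)=F(R+X)-F(R)$.

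**Lemma 1.** There are a Hilbert space, a vector $l$, and bounded quadratic forms $E_R$, linear in $R$ and nonnegative for $R\succeq0$, such that

$$F(R)=\min_{\langle l,v\rangle=1}\ \|v\|^2+E_R(v).\tag{1}$$

Let $v$ be the minimizer for $R$, and let $X,X'\succeq0$. Then:

- (a) $F$ is nondecreasing. For $\theta\ge1$, $F(\theta R)\le\theta F(R)$ and $\Delta_R(\theta X)\le\theta\Delta_R(X)$.
- (b) If $X\preceq sR$, then $E_X(v)\le(1+s)\Delta_R(X)$.
- (c) If $X\preceq R$, then $\Delta_R(X+X')\le3\Delta_R(X')+2E_X(v)$.

The proof is in Appendix A.

## IV. OUR CONTRIBUTION

### A. An upper bound for all stable plants

In the next lemma the last sensor is exempt from the leverage condition. This exemption lets the second smallest eigenvalue of $R$ govern the final bound.

**Lemma 2.** Let $R\succ0$ and $0<\mu\le1$. Let $z_1,\dots,z_m$ be unit vectors with $\sum_jz_jz_j^T\succeq I/4$, and suppose $z_j^TR^{-1}z_j\le1/\mu$ for $j<m$. Then

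$$G:=\max_j\Delta_R(z_jz_j^T)\ \ge\ \frac{\mu}{28mq}\big(F(qI)-F(R)\big).$$

**Proof.** Put $X=(\mu/m)\sum_{j<m}z_jz_j^T$ and $X'=z_mz_m^T$. For $j<m$ we have $z_jz_j^T\preceq R/\mu$. Hence $X\preceq R$, and Lemma 1(b) applied to each term gives $E_X(v)\le\mu(1+1/\mu)G\le2G$.

Since $X+X'\succeq\mu I/(4m)$, Lemma 1(c) gives $\Delta_R(\mu I/(4m))\le7G$. By Lemma 1(a), $F(qI)-F(R)\le\Delta_R(qI)\le28mqG/\mu$. ∎

**Theorem 1.** Let $m\ge2$, $N\ge2$ and $N\ge q\ge C\log N$. With probability at least $1-1/N$, every plant satisfies

$$J(S_q)\le C\,(1+N/q^2)\,J(qI).$$

In particular $\rho(Q,q)\le C(1+N/q^2)$. For $m=2$ the factor $1+N/q^2$ can be omitted.

**Proof.** The bound on $\rho$ follows from the first claim, because $R_S\preceq qI$ whenever $|S|=q$. Put $\kappa=q/N$ and work on the event (14) of Appendix B. By the assumption on $q$, the additive error in (14) is at most $q/8$.

*Eigenvalues.* For a unit vector $w$, the slab $\{|u\cdot w|\le\tau\}$ has measure at most $C\tau$. For an orthogonal projection $\Pi$ of rank two, the set $\{|\Pi u|^2\le\tau\}$ has measure at most $C\tau$. With $\tau=c\kappa$, each such set contains at most $q/2-q/4$ sensors by (14).

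Thus any $S$ with $|S|\ge q/2$ has at least $q/4$ members outside each such set. Applying this to the lowest eigenvectors of $R_S$ gives

$$\lambda_1(R_S)\ge cq\kappa^2,\qquad \lambda_2(R_S)\ge\tfrac12(\lambda_1+\lambda_2)\ge cq\kappa.\tag{2}$$

For $m=2$ we also have $\lambda_2\ge q/4$. If $\kappa$ exceeds a constant $\kappa_0$, then $R_{S_q}\succeq cqI$ and Lemma 1(a) finishes the proof. So assume $\kappa\le\kappa_0$, with $\kappa_0$ small.

*Available sensors.* Let $R=R_{S_k}$ with $q/2\le k<q$. Take an orthonormal eigenbasis $w_1,\dots,w_m$ in which $w_m$ belongs to $\lambda_1$. For $j<m$, the set

$$\{u:\ |u-w_j|\le1/(2\sqrt m),\ \ |u\cdot w_m|\le C_1\kappa\}$$

has measure at least $cC_1\kappa$, provided $C_1\kappa\le1/(4\sqrt m)$. Choose $C_1$ large and then $\kappa_0$ small. By (14), each of these sets contains at least $q$ sensors, and so does the cap $\{|u-w_m|\le1/(2\sqrt m)\}$.

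Pick an unselected sensor $z_j$ from each of the $m$ sets. The matrix with columns $z_j$ is within $1/2$ of an orthogonal matrix, so $\sum z_jz_j^T\succeq I/4$. For $j<m$, (2) gives

$$z_j^TR^{-1}z_j\le\frac{C_1^2\kappa^2}{\lambda_1}+\frac1{\lambda_2}\le C(1+N/q^2)=:1/\mu .$$

For $m=2$ we can take $1/\mu=C$.

*Summation.* By Lemma 2, each of the last $\lfloor q/2\rfloor\ge q/3$ steps increases $F$ by at least $\mu(F(qI)-F(S_q))/(28mq)$. Adding these increases gives $F(qI)\le(1+84m/\mu)F(S_q)$. ∎

### B. A plant that attains the bound

As in the example of [3], the useful information is masked by a disturbance that no single sensor removes. Here the masking must work for every sensor direction, and we achieve this with a time delay.

Let $a_t,b_t$ be independent standard white noises and let $p\ge1$. Take small parameters $\varepsilon,\gamma$, a large parameter $K$, and $M=5K/\gamma^2$. The $p+3$ states are

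$$\begin{aligned}
x^j_t&=\gamma b_{t-j+1}\quad(1\le j\le p),& x^{p+1}_t&=\sqrt K\,a_t,\\
x^{p+2}_t&=\sqrt K\,(a_{t-1}+\varepsilon\gamma b_t),& x^{p+3}_t&=Mb_{t-p}.
\end{aligned}\tag{3}$$

This is a linear system with nilpotent $A$. Its only couplings are $x^j\to x^{j+1}$ for $j<p$, $x^{p+1}\to x^{p+2}$, and $x^p\to x^{p+3}$. Let $H$ keep the first $m=p+\nu$ states, where $\nu=2$ or $3$. For $\nu=3$ this means $H=I$.

The cost is dominated by the error in $b$. The first $p$ states reveal $b$ weakly. The next two reveal it strongly, but only when they are resolved separately.

**Reduction to one variable.** Suppose that the measurements at times $t\le p-1$ are used to predict $x_p$. Let $\widehat F(S)$ be the reciprocal of the error variance of $b_0$. The last state contributes $M^2/\widehat F$ to the cost, and the others contribute between $K$ and $4K$.

The noise covariance of (3) is singular, so we add to it a small multiple of $I$. By continuity (Appendix A), this can be done while changing $J$ by at most $K$ for all $0\preceq R\preceq qI$. We keep $\widehat F$ for the unperturbed system. The resulting plant satisfies

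$$M^2/\widehat F(S)\le J(S)\le M^2/\widehat F(S)+5K\qquad(|S|\le q).\tag{4}$$

Write a sensor as $u=(e,f)\in\mathbb R^p\times\mathbb R^\nu$, and put $\phi=(\sqrt Kf_1,\sqrt Kf_2,Mf_3)$. When $\nu=2$, the third entry is omitted and read as zero. The response of $u$ to a square summable history $\xi=(a_t,b_t)_{t\le p-1}$ is

$$(Y_u\xi)_t=\gamma\sum_{j=1}^pe_jb_{t-j+1}+\phi_1a_t+\phi_2(a_{t-1}+\varepsilon\gamma b_t)+\phi_3b_{t-p},\qquad t\le p-1.$$

In particular $\|Y_u\|\le C(\gamma|e|+|\phi|)$. By Appendix A,

$$\widehat F(S)=\min_{b_0=1}\|\xi\|_S^2,\qquad \|\xi\|_S^2:=\|\xi\|^2+\sum_{i\in S}\|Y_{u_i}\xi\|^2.$$

If $R_S\succeq\lambda I$, we may keep only the contributions of $x^{p+1}_{-1}$ and $x^{p+2}_0$. This gives

$$\widehat F(S)\ge\lambda K\min_{a}\big(a^2+(a+\varepsilon\gamma)^2\big)=\lambda K\varepsilon^2\gamma^2/2.\tag{5}$$

We will show that the greedy set nevertheless has $\widehat F\le2$.

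**The gain of one step.** Let $\xi^\circ$ have $b_0=1$, $a_{-1}=-\varepsilon\gamma$, and all other entries zero. Then $Y_u\xi^\circ=\gamma h(u)$. The entries of $h(u)$ are $-\varepsilon\phi_1$ at time $-1$, $e_j$ at time $j-1$, and zero elsewhere. Hence $\|h(u)\|^2=|e|^2+\varepsilon^2\phi_1^2$.

Write the minimizer for $S$ as $\xi^\circ+\gamma d$, where $d$ lies in $\mathcal H_0=\{\xi:b_0=0\}$. Define

$$\Psi=\|d\|_S^2,\qquad \Phi=\sum_{i\in S}|\phi(u_i)|^2,\qquad g(u)=h(u)+Y_ud.$$

For $S=\emptyset$ we have $\Psi=\varepsilon^2$. The minimizer is orthogonal to $\mathcal H_0$ in the inner product of $\|\cdot\|_S$. Therefore

$$\widehat F(S)=1+\varepsilon^2\gamma^2+\gamma^2\Big(\sum_{i\in S}\|h(u_i)\|^2-\Psi\Big),\tag{6}$$

$$\Gamma(u):=\frac{\widehat F(S\cup\{u\})-\widehat F(S)}{\gamma^2}=\min_{\zeta\in\mathcal H_0}\ \|\zeta\|_S^2+\|g(u)+Y_u\zeta\|^2.\tag{7}$$

By (6), adding $u$ changes $\Psi$ by $\|h(u)\|^2-\Gamma(u)$. By (7) and the Cauchy–Schwarz inequality,

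$$\Gamma(u)\ge\|g(u)\|^2/(1+\|Y_u\|^2).\tag{8}$$

The next two lemmas use the following assumption, in which $c_*$ is sufficiently small in terms of $m$.

**Assumption 1.** $|S|<q$, and each of $\varepsilon,\ \gamma,\ q\gamma^2,\ 1/K,\ \Psi,\ \Phi$ is at most $c_*$.

It implies $\sum_{i\in S}\|Y_{u_i}\|^2\le1$, and so $\|\zeta\|_S^2\le2\|\zeta\|^2$.

Let $u^*$ be the next greedy choice, with scaled part $\phi^*$. Let $u$ be any unselected sensor with $|\phi|\le2$. Then (6) gives $\widehat F(S\cup\{u\})\le2$, and (4) gives

$$\widehat F(S\cup\{u^*\})\ge\frac{M^2}{J(S\cup\{u^*\})}\ge\frac{M^2}{J(S\cup\{u\})}\ge\widehat F(S\cup\{u\})-\frac{20K}{M^2}.$$

By the choice of $M$,

$$\Gamma(u^*)\ge\Gamma(u)-\gamma^2.\tag{9}$$

Finally, Appendix C shows that a disturbance can cancel the signal of a single sensor. There is a constant $C_0\ge2$ such that, whenever $|\phi|\ge C_0\gamma$, some $\zeta_u\in\mathcal H_0$ satisfies

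$$Y_u\zeta_u=-h(u),\qquad\|\zeta_u\|\le C\|h(u)\|/|\phi|.\tag{10}$$

**Lemma 3.** Under Assumption 1, $\Gamma(u)\le C$ for every unit vector $u$. If some unselected sensor has $|\phi|\le2\gamma$, then

$$\Gamma(u^*)\ge1-C\gamma,\qquad|\phi^*|^2\le C(\Psi+\gamma).$$

**Proof.** If $|\phi|\le C_0\gamma$, then $\|Y_u\|\le C\gamma$ and $\|g(u)\|=1+O(\gamma)$. So $\Gamma(u)=1+O(\gamma)$, by (8) and by taking $\zeta=0$ in (7). With (9), this proves the lower bound on $\Gamma(u^*)$.

If $|\phi|\ge C_0\gamma$, take $\zeta=-d+\theta\zeta_u$ in (7) and minimize over $\theta$:

$$\Gamma(u)\le2\Psi+\|h(u)\|^2\min_\theta\Big(\frac{C\theta^2}{|\phi|^2}+(1-\theta)^2\Big)\le2\Psi+\frac{1+\varepsilon^2|\phi|^2}{1+c|\phi|^2}.$$

As $\varepsilon^2\le c/2$, the right side is at most $2\Psi+1-\frac c2|\phi|^2/(1+c|\phi|^2)$. This proves $\Gamma\le C$. Comparing it with $\Gamma(u^*)\ge1-C\gamma$ gives the bound on $\phi^*$, since $\Psi+\gamma$ is small. That bound is immediate if $|\phi^*|\le C_0\gamma$. ∎

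Iterating Lemma 3 loses a factor exponential in $q$. We avoid this by showing that whenever greedy selection takes a sensor with large $\phi$, the gain of that step is correspondingly large.

Put $\delta=1/(8p+4)$. Call $Q$ *dense* if the following holds for every scale $s=2^j\gamma\le1$ with $j\ge0$, every unit $\omega_0\in\mathbb R^p$, and every $\chi\in\mathbb R^\nu$ with $|\chi|\le1$. At least $q$ sensors satisfy

$$e\ne0,\qquad\big|\,e/|e|-\omega_0\big|\le\delta,\qquad|\phi/s-\chi|\le\delta.$$

**Lemma 4.** Under Assumption 1, if $Q$ is dense, then

$$\Gamma(u^*)\ge1+c_2|\phi^*|^2-C\gamma^2,$$

where $c_2>0$ and $C$ depend only on $m$.

**Proof.** *A quadratic model.* Split the linear map $g$ as $g(u)=g_1e+g_2\phi$. Then $\|g_1\|\le2$ and $\|g_2\|^2\le C(\varepsilon^2+\Psi)\le Cc_*$. The $j$th column of $g_1$ equals $1$ at time $j-1$, because $d\in\mathcal H_0$. So $\bar g=\operatorname{trace}(g_1^*g_1)/p\ge1$.

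Put $D=g_1^*g_1-\bar gI$, which has trace zero, and $L=2g_1^*g_2$. With $\omega=e/|e|$, define

$$P(u)=\omega^TD\omega+\omega^TL\phi .$$

Since $1-|e|\le|f|^2\le|\phi|^2/K$, for $|\phi|\le2$ we have

$$\big|\,\|g(u)\|^2-\bar g-P(u)\big|\le Cc_*|\phi|^2.$$

Together with (8), this gives

$$\Gamma(u)\ge\bar g+P(u)-C(\gamma^2+|\phi|^2)\qquad(|\phi|\le2).\tag{11}$$

*An upper bound for the chosen sensor.* By Lemma 3, $|\phi^*|^2\le Cc_*$. Hence $\|h(u^*)\|$ is close to $1$ and $\langle g(u^*),h(u^*)\rangle\ge1/2$. If $|\phi^*|\ge C_0\gamma$, take $\zeta=\theta\zeta_{u^*}$ with $\theta\ge0$ in (7). This gives

$$\Gamma(u^*)\le\|g(u^*)\|^2-\theta+C\theta^2/|\phi^*|^2.$$

Minimizing over $\theta$ gives $\Gamma(u^*)\le\|g(u^*)\|^2-c|\phi^*|^2$. If $|\phi^*|<C_0\gamma$, take $\zeta=0$ instead. In both cases, as $c_*$ is small,

$$\Gamma(u^*)\le\bar g+P(u^*)-c_1|\phi^*|^2+C\gamma^2.\tag{12}$$

*A competitor at a smaller scale.* Fix $\tau\in(0,1/2]$. Let $s$ be the smallest scale $2^j\gamma$ with $s\ge\tau|\phi^*|$, so that $s\le\gamma+2\tau|\phi^*|\le1$.

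Consider the maximum of $\omega^TD\omega+s\,\omega^TL\chi$ over $|\omega|=1$ and $|\chi|\le1$. It is at least $\|D\|/p$, because $D$ has trace zero. It is also at least $s\|L\|-\|D\|$. Hence it is at least $(\|D\|+s\|L\|)/(2p+1)$.

Moving $\omega$ and $\chi$ by $\delta$ costs at most $2\delta(\|D\|+s\|L\|)$. By density, some unselected $u$ with $|\phi|\le2s$ therefore has

$$P(u)\ge\frac{\|D\|+s\|L\|}{4p+2}\ge\beta P(u^*),\qquad\beta=\frac{\tau}{4p+2}.$$

Apply (9) and (11) to this $u$, and then use (12):

$$\begin{aligned}
\Gamma(u^*)-\bar g&\ge\beta P(u^*)-C\tau^2|\phi^*|^2-C\gamma^2\\
&\ge\beta\big(\Gamma(u^*)-\bar g\big)+(\beta c_1-C\tau^2)|\phi^*|^2-C\gamma^2 .
\end{aligned}$$

Choose $\tau$, in terms of $m$ only, so that $C\tau^2\le\beta c_1/2$. Rearranging and using $\bar g\ge1$ proves the lemma. ∎

**Theorem 2.** Let $q\ge m$ and $K\ge C$. In each of the following cases there is a plant with nilpotent $A$, depending only on $m$, $q$ and $K$, for which the conclusion below holds.

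- (a) $m\ge3$, $n=m+1$, and $N\ge CKq^2$.
- (b) $m\ge4$, $n=m$, $H=I$, and $N\ge CK^2q^{7/2}$.

With probability at least $1-e^{-q}$, there is a set $S$ of $q$ sensors with $R_S\succeq\frac q{8m}I$, and every such set satisfies

$$J(S_q)\ge cK\,J(S).$$

In particular $r_{greedy}\ge cK$.

**Proof.** Use (3), with $\nu=2$ in case (a) and $\nu=3$ in case (b). Put $\gamma^2=\eta/q$. We choose $\varepsilon$ and then $\eta$ small in terms of $m$.

*The greedy set.* Suppose $Q$ is dense, and take $\varepsilon^2\le c_2/2$. While Assumption 1 holds, Lemma 4 shows that a greedy step changes $\Psi$ by

$$\|h(u^*)\|^2-\Gamma(u^*)\le-\tfrac{c_2}2|\phi^*|^2+C\gamma^2 .$$

After $k\le q$ steps we therefore have

$$\Psi+\tfrac{c_2}2\Phi\le\varepsilon^2+Ck\gamma^2\le\varepsilon^2+C\eta\le2\varepsilon^2.\tag{13}$$

For small $\varepsilon$, (13) restores Assumption 1 for the next step. So it holds by induction up to $k=q$. Now (6) gives $\widehat F(S_q)\le2$, and (4) gives $J(S_q)\ge M^2/2$.

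*The comparison set.* If $R_S\succeq\frac q{8m}I$, then (5) gives $\widehat F(S)\ge cK$. Hence $J(S)\le CM^2/K+5K\le CM^2/K$.

Such a set exists if each cap of radius $1/(2\sqrt m)$ around a standard basis vector contains $q$ sensors. Indeed, taking $\lfloor q/m\rfloor$ sensors from each cap already gives $R_S\succeq\frac14\lfloor q/m\rfloor I\succeq\frac q{8m}I$.

*Probability.* Under $\sigma$, the direction $e/|e|$ is uniform and independent of $f$. The density of $f$ is at least $c$ on $\{|f|\le1/2\}$. Fix a $\delta/2$-net of the pairs $(\omega_0,\chi)$, and use tolerance $\delta/2$ around each net point.

At scale $s=2^j\gamma$, each resulting cell has measure at least

$$cs^2/K\ge\frac{c\,4^j}{Kq}\ \text{ in case (a)},\qquad \frac{cs^3}{KM}\ge\frac{c\,4^j}{K^2q^{5/2}}\ \text{ in case (b)}.$$

The expected number of sensors in a cell is thus at least $C_3\,4^jq$, where $C_3$ can be made as large as we wish. By Chernoff's inequality, the cell has fewer than $q$ sensors with probability at most $\exp(-C_34^jq/8)$. The $m$ caps obey the same bound with $j=0$. Summing over the caps, the net and all $j\ge0$ gives at most $e^{-q}$. ∎

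**Corollary 1.** Let $m\ge3$, $N\ge2$ and $N\ge q\ge C\log N$. With probability at least $1-2/N$,

$$c\,(1+N/q^2)\le\rho(Q,q)\le C\,(1+N/q^2).$$

**Proof.** The upper bound is Theorem 1. If $N/q^2$ exceeds a large constant, apply Theorem 2(a) with $K=N/(Cq^2)$. Otherwise use $\rho\ge1$. ∎

**Remark 1.** The deterioration in Theorem 2 affects the cost itself, as well as the ratio. By (15) in Appendix B, the first $q$ sensors qualify as the comparison set with probability at least $1-me^{-q/(8m)}$. Greedy selection is then worse than this blind choice by a factor $cK$.

Moreover, for large $q$, Theorem 1 shows that greedy selection among only the first $q^2$ candidates costs at most $CJ(qI)$ with high probability. On the plant of Theorem 2(a), enlarging the pool from $q^2$ to $CKq^2$ therefore multiplies the greedy cost by at least $cK$.

### C. A fixed budget

When $q$ is fixed, $Q$ contains unusually degenerate groups of $q-1$ sensors. A plant chosen after $Q$ can exploit them.

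**Theorem 3.** Fix $q\ge m\ge3$ and put $\alpha=(q-1)/(q-m+1)$. For every $\delta_0>0$ there is $C=C(m,q,\delta_0)$ such that, for all large $N$, with probability at least $1-\delta_0$,

$$N^\alpha/C\le\rho(Q,q)\le CN^\alpha.$$

**Proof.** Constants here may depend on $m$, $q$ and $\delta_0$. By (14), with probability tending to one, every cap of radius $1/(2\sqrt m)$ contains $q$ sensors. We also use the two statements of Appendix D.

*Upper bound.* With probability at least $1-\delta_0/3$, every set of $q-1$ sensors has $\lambda_2\ge\mu:=cN^{-\alpha}$. Let $w$ be a lowest eigenvector of $R=R_{S_{q-1}}$. Some unselected $u$ has $u\cdot w\ge1/2$, and then

$$R+uu^T\succeq\mu(I-ww^T+uu^T)\succeq c\mu I.$$

The last greedy step does at least as well as $u$. By Lemma 1(a), $F(S_q)\ge F(c\mu I)\ge(c\mu/q)F(qI)$.

*Lower bound.* With probability at least $1-\delta_0/3$, some $q-1$ sensors lie within distance $\varrho$ of a subspace of dimension $m-2$, where $\varrho^2=CN^{-\alpha}$. Use (3) with $\nu=2$, and rotate the outputs so that this subspace is $\{f=0\}$. Put $\gamma=\varepsilon^2$ and $K=\gamma^2/\varrho^2$. These $q-1$ sensors then have $|\phi|\le\gamma$.

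One of them is available at each of the first $q-1$ steps. Writing $\Psi_k,\Phi_k$ for the values at $S_k$, Lemma 3 gives

$$\Psi_{k+1}\le2\Psi_k+C\gamma,\qquad\Phi_{k+1}\le\Phi_k+C(\Psi_k+\gamma).$$

Both quantities therefore stay below $C\varepsilon^2$. For $\varepsilon$ small in terms of $m$ and $q$, and $N$ large, Assumption 1 holds through $k=q-1$.

The last step has $\Gamma\le C$ by Lemma 3. So (6) gives $\widehat F(S_q)\le3$, and $J(S_q)\ge M^2/3$. On the other hand, a set containing a sensor near each standard basis vector has $R_S\succeq I/4$. Its cost is at most $CM^2/K$ by (4) and (5). Thus $r_{greedy}\ge cK\ge cN^\alpha$. ∎

## V. RELATION TO SIMULATION

For $n=5$ and $q=4$, Liu [1] reports mean ratios of $2.722$, $4.990$ and $9.267$ at $|Q|=10$, $20$ and $30$. Our results prove that growth with $|Q|$ occurs on random sensors and determine how fast it can be. For example, with $q=4$ and $m=3$, the worst ratio has order $|Q|^{3/2}$.

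We report no new simulations and do not claim to predict those averages. They are taken over random plants, whereas our results concern the worst plant.

## VI. CONCLUSION AND FUTURE WORK

For random sensors of equal gain mixing a fixed number $m\ge3$ of outputs, and $q\ge C\log|Q|$, the worst greedy ratio over stable plants is $\Theta(1+|Q|/q^2)$ with high probability. In this range it stays bounded exactly when $|Q|=O(q^2)$. For fixed $q\ge m$, it has order $|Q|^{(q-1)/(q-m+1)}$ in probability.

Several questions remain open. Our examples have large $\|A\|$, and the ratio may be smaller for contractive plants. Under the restriction $H=I$, Theorem 2(b) gives a lower bound of order $\sqrt{|Q|}/q^{7/4}$, which does not match Theorem 1. We have also not determined the dependence on $m$, or the exact order when $q\to\infty$ more slowly than $\log|Q|$.

## APPENDIX

### A. Proof of Lemma 1

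Write $W=BB^T$, allowing $W$ to be singular. For a square summable history $\xi=(\xi_t)_{t\le0}$, put

$$x_t(\xi)=\sum_{s\le t}A^{t-s}B\xi_s,\qquad E_R(\xi)=\sum_{t<0}(Hx_t)^TR(Hx_t)=\langle\xi,\mathcal R\xi\rangle.$$

The operator $\mathcal R$ is bounded because $A$ is stable.

Suppose the noise starts at time $-T$. Gaussian conditioning gives the error variance of $k^Tx_0$ as the maximum of $2k^Tx_0(\xi)-\|\xi\|^2-E_R(\xi)$ over histories supported on $[-T,0]$. As $T\to\infty$, the Riccati recursion converges [9], and these maxima increase to the maximum over all histories. Hence

$$\Sigma=\mathcal X(I+\mathcal R)^{-1}\mathcal X^*,\qquad\mathcal X\xi=x_0(\xi).$$

This expression is continuous in $(B,R)$. It also shows that the reciprocal of the error variance of $k^Tx_0$ is the minimum of $\|\xi\|^2+E_R(\xi)$ subject to $k^Tx_0(\xi)=1$. Taking the direct sum of $n$ copies, one for each coordinate, gives (1).

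Put $\|d\|_R^2=\|d\|^2+E_R(d)$. Expanding (1) around its minimizer gives

$$\Delta_R(X)=\min_{d\perp l}\ \|d\|_R^2+E_X(v+d).$$

Part (a) follows from this formula and (1). For (b), take the minimizing $d$ and note that

$$E_X(v)\le\big(\sqrt s\,\|d\|_R+\sqrt{E_X(v+d)}\big)^2\le(1+s)\Delta_R(X).$$

For (c), take the $d$ that is optimal for $X'$. Then $E_X(d)\le\|d\|_R^2\le\Delta_R(X')$, and $E_X(v+d)\le2E_X(v)+2E_X(d)$. ∎

### B. Two probability bounds

Consider the subsets $E$ of the sphere defined by at most two polynomial inequalities of degree at most two. This class has VC dimension bounded in terms of $m$. The relative deviation inequalities of Vapnik and Chervonenkis [10, Theorem 5.1], with Sauer's lemma, give the following for $N\ge2$. With probability at least $1-1/N$, all such $E$ satisfy

$$\tfrac12N\sigma(E)-C\log N\le\#\{i:u_i\in E\}\le2N\sigma(E)+C\log N.\tag{14}$$

For a fixed set $S$ of $q$ sensors, the matrix Chernoff inequality [11] gives

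$$\Pr\{\lambda_1(R_S)\le q/(2m)\}\le me^{-q/(8m)}.\tag{15}$$

### C. Proof of the cancellation bound (10)

First suppose $|(\phi_1,\phi_2)|\ge|\phi_3|$. Take $b=0$ and solve $\phi_1a_t+\phi_2a_{t-1}=-h_t$ for $t\le p-1$.

- If $|\phi_1|\ge|\phi_2|/2$, put $a_t=0$ for $t<-1$ and solve forward. There are $p+1$ steps, each with multiplier at most $2$, so $\|a\|\le C\|h\|/|\phi_1|$.
- Otherwise put $a_{p-1}=0$ and solve backward. The multiplier is at most $1/2$, so $\|a\|\le2\|h\|/|\phi_2|$.

Now suppose $|\phi_3|>|(\phi_1,\phi_2)|$. Take $a=0$ and $b$ supported on $t\le-1$. On such histories $Y_u=\phi_3U+T$, where $U:b\mapsto(b_{t-p})_{t\le p-1}$ is unitary. For $C_0$ large,

$$\|T\|\le\gamma\sqrt p+\varepsilon\gamma|\phi_2|\le|\phi_3|/2.$$

So this restriction of $Y_u$ is invertible, with inverse of norm at most $2/|\phi_3|$. In every case the solution has $b_0=0$. ∎

### D. Nearly degenerate groups of sensors

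Put $k=q-1$ and $p=m-2$, so that $\alpha=k/(k-p)$. Constants may depend on $m$ and $q$.

*Absence.* We claim that $\Pr\{\min_{|S|=k}\lambda_2(R_S)\le\varrho^2\}\le C(N^\alpha\varrho^2)^{k-p}$ for $\varrho\le1$.

If $\lambda_2(R_S)\le\varrho^2$, all members of $S$ lie within $\sqrt2\varrho$ of one $p$-dimensional subspace. These subspaces form a compact manifold of dimension $2p$, which has a $\varrho$-net of size $C\varrho^{-2p}$. A sensor is within $C\varrho$ of a given subspace with probability at most $C\varrho^2$. A union bound over the net and over $S$ proves the claim.

*Presence.* Let $\varrho^2=\Lambda N^{-\alpha}$ with $\Lambda\ge1$ fixed and $N$ large. We claim that some $k$ sensors lie within $\varrho$ of a $p$-dimensional subspace, with probability at least $1-C/\Lambda-C/N$.

Fix $k$ reference unit vectors in a $p$-dimensional subspace, any $p$ of them independent. Let $2c_3$ be the least singular value over all choices of $p$ of them. Call a $k$-set a *cluster* if it lies within $\varrho$ of a $p$-dimensional subspace and any $p$ of its members have least singular value at least $c_3$.

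A given $k$-set is a cluster with probability at least $c\varrho^{2(k-p)}$. To see this, place $p$ members in small fixed caps around their reference vectors. Then place each other member near its reference vector and within $\varrho$ of the span of the first $p$.

Conversely, any $p$ members of a cluster determine its subspace to within $C\varrho$. Given $j$ members, the conditional probability of a cluster is therefore at most $C\varrho^{2(k-\max(j,p))}$. The number $Z$ of clusters thus satisfies

$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le C\sum_{j=1}^kN^{-j}\varrho^{-2\max(j-p,\,0)}\le\frac CN+\frac C\Lambda,$$

because $\alpha(j-p)\le j$ for $j\le k$. Chebyshev's inequality proves the claim. ∎
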